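# The cost of memoryless state feedback under input rate constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franzè, Mattei, Ollio and Scordamaglia design the memoryless gain and invariant ellipsoid of a rate-constrained predictive controller in two steps. This may shrink the admissible set of initial states by a factor of order $r$, the ratio of the input amplitude bound to the rate bound. We determine how much of this loss is avoidable when the whole state is measured. The benchmark is the best ellipsoidal design that stores the previous input.

For plants with $m$ inputs and no uncertainty, one semidefinite program and some linear algebra give a gain that loses at most $120\,r^{m/(m+1)}$, in any state dimension. The exponent is optimal among linear gains; for $m\ge2$ the example uses one mixed state-input constraint. Under norm-bounded uncertainty, a scalar plant forces every stabilizing memoryless law, linear or not, to lose $r/21$. Finally, for one input and no uncertainty, approximating the best gain within $r^{1/2-\varepsilon}$ is NP-hard.

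## 1 Introduction

Many robust Model Predictive Control (MPC) schemes rest on a feedback gain and an invariant ellipsoid computed off-line. With full state measurement and amplitude constraints only, the two can be optimized together through Linear Matrix Inequalities (LMIs) [2, 3]. A bound on the input increments breaks this formulation, because the increment is quadratic in the gain.

In [4, 5], invariance conditions are given for a state feedback to respect amplitude and increment bounds. In [6], a nonlinear controller for such actuators is designed through LMIs. A standard alternative is to store the previous input and treat the increment as the control [7]. This restores convexity, but the controller is no longer memoryless. Without rate bounds, memory does not help to stabilize an arbitrarily switched linear plant by state feedback [8]. On the complexity side, stabilization with interval bounds on the gain is NP-hard [9], and so is unrestricted static output feedback stabilization [10–13].

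In [1], Franzè, Mattei, Ollio and Scordamaglia ask for a memoryless law satisfying amplitude, state and rate constraints under norm-bounded uncertainty. Their off-line design first computes a gain that ignores the rate bound, and then shrinks the ellipsoid. They point out that the outcome is not optimal. If $r$ is the amplitude bound divided by the rate bound, shrinking by $2r$ always suffices. We know of no earlier guarantee of smaller order, and of no matching lower bound.

This paper finds the worst-case order of the loss under full state measurement, relative to the best ellipsoidal design with a stored input.

| Plant | Achievable loss | Unavoidable loss in the worst case |
|---|---|---|
| no uncertainty, $m$ inputs | $120\,r^{m/(m+1)}$ (Theorem 1) | $c_m r^{m/(m+1)}$ for linear gains and large $r$ (Theorem 2) |
| norm-bounded uncertainty | $2r$ (two steps) | $r/21$ for all stabilizing memoryless laws (Theorem 3) |

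The example of Theorem 2 uses one mixed state-input constraint, which can be avoided when $m=1$. Theorem 4 takes the best gain itself as the benchmark. It shows that, for one input and no uncertainty, no polynomial-time method lowers the exponent $1/2$ unless P = NP.

The main new tool is Lemma 2, which removes stored inputs by minimizing a time-averaged Lyapunov function. The proof of Theorem 4 borrows frequency separation from Löfberg [10], and treats clauses as Liu [13] does. What it adds is a way for a rate bound to restrict the gain although every state is measured.

## Notation and preliminary results

The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $\|x\|_P^2=x^TPx$. A superscript $+$ denotes the next sample. As in [1], the plant is

$$x^+=\Phi x+Gu+B_pp,\qquad q=C_qx+D_qu,\qquad p=\Delta(t)q,\quad |\Delta(t)|\le1, \tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. It is called *nominal* if $B_p=0$. After normalization, the constraints are

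$$|Cx(t)+Du(t)|\le1,\qquad |u(t)|\le1,\qquad |u(t+1)-u(t)|\le\delta:=1/r,\qquad t\ge0, \tag{2}$$

where $r\ge1$. As in the off-line problem of [1], $u(0)$ is not tied to an earlier input. Thus (2) says that

$$\Lambda(t):=\max\{|Cx(t)+Du(t)|,\ |u(t)|,\ r|u(t+1)-u(t)|\}$$

never exceeds one.

Let $\mathcal X$ be a bounded set of initial states. The *level* $\ell(g)$ of a memoryless law $u=g(x)$ is the supremum of $\Lambda(t)$ over $t\ge0$, $x(0)\in\mathcal X$ and $\Delta(\cdot)$. For a gain $u=Kx$, the largest multiple of $\mathcal X$ from which (2) holds is $\mathcal X/\ell(K)$.

An *incremental law* stores the input:

$$u^+=u+L\zeta,\qquad \zeta=(x,u),\qquad u(0)=K_0x(0). \tag{3}$$

The closed-loop state is $x$ for a gain and $\zeta$ for an incremental law. Either controller is *certified at level $\gamma$* if there is $P>0$ such that:

- the $P$-norm of every nonzero closed-loop state strictly decreases in one step, for every admissible $\Delta$;
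- the unit $P$-ellipsoid contains all initial closed-loop states with $x(0)\in\mathcal X$;
- $\Lambda\le\gamma$ on this ellipsoid, for every admissible $\Delta$.

A gain certified at level $\gamma$ has $\ell(K)\le\gamma$. For a nominal plant and an ellipsoid $\mathcal X$, minimizing the certified level of (3) is a SemiDefinite Program (SDP), recalled in the Appendix.

## 2 Problem Formulation

The whole state is assumed to be measured. This is a special case of the setting of [1], so the lower bounds below also apply to that setting.

**Rate-Constrained Memoryless Synthesis (RCMS)**

*Given an incremental law certified at level $\gamma$, find a gain certified at a level that exceeds $\gamma$ by as small a factor as possible.* □

The two-step principle solves RCMS with the factor $2r$. Indeed, let $Kx$ minimize $\|(x,u)\|_P$ over $u$. This is the classical projection of an invariant set; see [14]. The minimum value is a Euclidean norm of $x$, and it strictly decreases under $u=Kx$. On its unit ball the first two entries of $\Lambda$ are at most $\gamma$, and so $|u^+-u|\le2\gamma$.

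For nominal plants, a solution of RCMS also approximates the best gain. Suppose that $P$ certifies $K$ at level $\gamma$. For large $\lambda$, the form $\|x\|_P^2+\lambda|u-Kx|^2$ certifies the incremental law $u^+=K(\Phi x+Gu)$, $K_0=K$, at a level arbitrarily close to $\gamma$.

**Remark 1 -** The constraints of [1] have $D=0$. A constraint with $D\ne0$ arises there as the ellipsoidal bound on an additional unmeasured state $x_{na}^+=Cx+Du$. Our results concern memoryless laws, and hence the off-line phase of [1]. Its on-line phase uses $u(t-1)$. □

**Remark 2 -** The design of [1] can lose order $r$ even on a nominal plant. Take $x^+=x/2+u$, $C=1$, $D=0$, $\mathcal X=\{1\}$ and unit cost weights. Its first step returns the linear-quadratic gain $K=(7-\sqrt{65})/4$. The first increment has size $|K(K-\frac12)|>\frac15$, so $\ell(K)>r/5$. The zero gain is certified at level one. □

## 3 Off-line memoryless design

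In this section the plant is nominal, and (3) is certified at level $\gamma$ by $P$. Put $M\zeta=(\Phi x+Gu,\,u+L\zeta)$ and $\|\zeta\|=\gamma\|\zeta\|_P$. Then

$$\|M\|<1,\qquad |Cx+Du|\le\|\zeta\|,\qquad |u|\le\|\zeta\|,\qquad |L\zeta|\le\delta\|\zeta\|, \tag{4}$$

and $\|(x,K_0x)\|\le\gamma$ for $x\in\mathcal X$. Let $\theta=r^{1/(m+1)}$.

If the ellipsoid is thin in an input direction, resetting that input to its minimizing value costs little rate. If it is thick, such a reset may be too abrupt, but the initial value of that input can be changed cheaply. The first lemma separates the two cases.

**Lemma 1.** *After an orthogonal change of input coordinates, one can write $u=(u_1,u_2)$, with either part possibly empty, so that the embeddings $J_1d=(0,d,0)$ and $J_2d=(0,0,d)$ satisfy*

$$\|J_1d\|\le a|d|,\qquad \|J_2d\|\ge\theta a|d| \tag{5}$$

*for some $a\in[1,\theta^m]$.*

*Proof -* Diagonalize the quadratic form $u\mapsto\|(0,u)\|^2$, with eigenvalues $a_1^2\le\dots\le a_m^2$. By (4), $a_1\ge1$. Set $a_0=1$ and $a_{m+1}=\infty$. Let $k$ be the first index in $\{0,\dots,m\}$ with $a_{k+1}\ge\theta a_k$. Take $a=a_k\le\theta^k$, and let $u_1$ consist of the first $k$ coordinates. □

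The next result removes the inputs in the thick directions.

**Lemma 2.** *Let $(\mathcal H,\|\cdot\|)$ be a finite-dimensional Euclidean space. Let $M_1:\mathcal H\to\mathcal H$, $J:\mathbb R^k\to\mathcal H$ and $U:\mathcal H\to\mathbb R^k$ be linear, with*

$$\|M_1\|<1,\qquad UJ=I,\qquad \|U\|\le1,\qquad \|J\|\le a,\qquad \|U(M_1-I)\|\le\delta,$$

*where $a\ge1$. Define*

$$\mu=4a\delta,\qquad T=\mu\big((1+\mu)I-M_1\big)^{-1},\qquad Z=TJ,$$

$$\|\zeta\|_*^2=\min\{\|\varphi\|^2+\|\psi\|^2:\ \zeta=\varphi+a(I-T)\psi\}.$$

*Let $\mathcal G$ be the set of $\zeta\in\mathcal H$ such that $T\zeta$ is orthogonal to the range of $Z$ in the Euclidean norm $\|\cdot\|_*$.*

*Then $\mathcal H=\mathcal G\oplus\operatorname{range}J$. There are a Euclidean norm $\|\cdot\|_{\mathcal G}$ on $\mathcal G$ and a linear map $v:\mathcal G\to\mathbb R^k$ such that, for $\zeta\in\mathcal G$:*

1. *$\zeta^+:=M_1\zeta+Jv(\zeta)$ lies in $\mathcal G$, and $\|\zeta^+\|_{\mathcal G}<\|\zeta\|_{\mathcal G}$ if $\zeta\ne0$;*
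2. *$\|\zeta\|\le6a\|\zeta\|_{\mathcal G}$ and $|v(\zeta)|\le18a\delta\|\zeta\|_{\mathcal G}$;*
3. *if $\zeta=\zeta_0+Jd$, then $\|\zeta\|_{\mathcal G}\le\frac52\|\zeta_0\|$.*

*Proof -* The operator $T=\sum_{j\ge0}\mu(1+\mu)^{-j-1}M_1^j$ is an average of powers of $M_1$, so $\|T\|\le1$. It satisfies

$$M_1T=(1+\mu)T-\mu I. \tag{6}$$

We also have $\|I-T\|\le1$, a standard property of resolvents [15]. Indeed, for $\varphi=T\zeta$, identity (6) gives $(I-T)\zeta=(I-M_1)\varphi/\mu$. This vector has nonnegative inner product with $\varphi$, and the two add up to $\zeta$.

By (6), $\|U(I-T)\|\le\delta/\mu=1/(4a)$. Since $UJ=I$ and $I-T^2=(I-T)(I+T)$,

$$|UTJ-I|\le\tfrac14,\qquad |UT^2J-I|\le\tfrac12. \tag{7}$$

The definition of $\|\cdot\|_*$ and the Cauchy–Schwarz inequality give

$$\|\zeta\|_*\le\|\zeta\|\le\tfrac32a\|\zeta\|_*,\qquad |U\zeta|\le\tfrac98\|\zeta\|_*,\qquad \|(J-Z)d\|_*\le|d|. \tag{8}$$

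For the last inequality, take $\varphi=0$ and $\psi=Jd/a$. As $M_1$ commutes with $T$, we have $\|M_1\|_*<1$, and hence $\|T\|_*\le1$.

Let $\Pi$ be the $*$-orthogonal projector whose kernel is the range of $Z$. Put $\|\zeta\|_{\mathcal G}=\|\Pi\zeta\|_*$.

*Decomposition and item 3.* By (7), $Z$ is injective. So for each $\zeta_0$ there is exactly one $d$ such that $T\zeta_0+Zd$ is $*$-orthogonal to the range of $Z$. This proves the decomposition. For this $d$ we have $\|Zd\|_*\le\|T\zeta_0\|_*\le\|\zeta_0\|$. Therefore

$$\tfrac34|d|\le|UZd|\le\tfrac98\|\zeta_0\|,$$

that is, $|d|\le\frac32\|\zeta_0\|$. By (8),

$$\|\zeta_0+Jd\|_{\mathcal G}\le\|\zeta_0+(J-Z)d\|_*\le\tfrac52\|\zeta_0\|.$$

*Item 1.* For $\zeta\in\mathcal G$, write $\zeta=\Pi\zeta+Zs$ and define $v(\zeta)=\mu s$. By (6), $M_1Z+\mu J=(1+\mu)Z$. It follows that

$$\Pi\zeta^+=\Pi M_1\Pi\zeta,\qquad T\zeta^+=M_1T\zeta+\mu Zs=(1+\mu)T\zeta-\mu\Pi\zeta. \tag{9}$$

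Both terms of the last expression are $*$-orthogonal to the range of $Z$. Hence $\zeta^+\in\mathcal G$ and $T\zeta^+=\Pi M_1T\zeta$. In particular $\|T\zeta^+\|_*\le\|T\zeta\|_*$, and (9) yields

$$\|\zeta\|_{\mathcal G}=\mu^{-1}\|(1+\mu)T\zeta-T\zeta^+\|_*\ge\|T\zeta\|_*. \tag{10}$$

Since $T$ is invertible, $\|\cdot\|_{\mathcal G}$ is a norm on $\mathcal G$. The first identity in (9) shows that it strictly decreases.

*Item 2.* By (10), the vector $T^2Js=T\zeta-T\Pi\zeta$ has $*$-norm at most $2\|\zeta\|_{\mathcal G}$. Then (7) and (8) give $|s|\le\frac92\|\zeta\|_{\mathcal G}$, which proves the bound on $v$. Finally,

$$\|\zeta\|\le\|\Pi\zeta\|+\|Zs\|\le\big(\tfrac32a+\tfrac92a\big)\|\zeta\|_{\mathcal G}.\qquad\square$$

The two lemmas combine into the following scheme.

---

**Memoryless Gain Algorithm (MGA)**

- A1: **Compute** a certified incremental law, for instance from the SDP in the Appendix.
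- A2: **Split** the inputs as in Lemma 1.
- A3: **Form** the $\|\cdot\|$-orthogonal complement $\mathcal H$ of the range of $J_2$, and the orthogonal projector $\Theta$ onto $\mathcal H$.
- A4: **Compute** $\mathcal G$ from Lemma 2, with $M_1=\Theta M|_{\mathcal H}$, $J=\Theta J_1$ and $U\zeta=u_1$.
- A5: **Return** the gain $K$ whose graph is $\mathcal G$.

---

**Theorem 1.** *Let the plant be nominal, with $m$ inputs and measured state. If the incremental law of Step A1 is certified at level $\gamma$, then MGA returns a gain certified at level $120\,r^{m/(m+1)}\gamma$.*

*Proof -* The projector $\Theta$ is nonexpansive and changes only the component $u_2$. Hence (4) and (5) imply the hypotheses of Lemma 2. It follows that

$$\mathbb R^{n+m}=\mathcal G\oplus\operatorname{range}J_1\oplus\operatorname{range}J_2,$$

so $\mathcal G$ is the graph of a gain $K$.

For $\zeta=(x,Kx)$ and $v=v(\zeta)$, the successor in Lemma 2 has the form

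$$\zeta^+=\Theta(M\zeta+J_1v)=M\zeta+J_1v-J_2c.$$

It lies in $\mathcal G$ and has state component $(\Phi+GK)x$. It is therefore the successor under $u=Kx$. Thus $x\mapsto\|(x,Kx)\|_{\mathcal G}$ is a strictly decreasing Euclidean norm. By item 3 of Lemma 2, applied to $\zeta_0=\Theta(x,K_0x)$, its ball of radius $\frac52\gamma$ contains $\mathcal X$.

On that ball $\|\zeta\|\le15a\gamma$ and $|v|\le45a\delta\gamma$. By (4), the first two entries of $\Lambda$ are at most $15a\gamma$. The vector $J_2c$ is an orthogonal projection of $M\zeta+J_1v$, so (5) gives

$$|c|\le\frac{\|\zeta\|+a|v|}{\theta a}\le\frac{15\gamma}{\theta}+45a\delta\gamma.$$

Using $a\le\theta^m$ and $1/\theta=\theta^m\delta$, we conclude that

$$|u^+-u|\le\delta\|\zeta\|+|v|+|c|\le105a\delta\gamma+15\gamma/\theta\le120\,\theta^m\delta\gamma.\qquad\square$$

## 4 Lower bounds

The lower bounds of this section concern the true level $\ell$. They cannot be avoided by replacing ellipsoids with other invariant sets.

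### 4.1 Nominal plants

Let $\eta=r^{-1/(m+1)}$. Index the state as $x=(x_0,\dots,x_m)$, and put $\bar u=(0,u_1,\dots,u_m)$. Let $S$ be the shift $S(e_0,\dots,e_m)=(0,e_0,\dots,e_{m-1})$. Consider

$$x^+=\bar u+\eta S(x-\bar u),\qquad Cx+Du=\eta^{-m}(x_m-u_m),\qquad \mathcal X=\{|x|\le1\}. \tag{11}$$

Each $x_i$ with $i\ge1$ is a copy of the previous $u_i$, corrupted by the error of the preceding copy. The error $e=x-\bar u$ obeys

$$e^+=\eta Se-(\bar u^+-\bar u). \tag{12}$$

**Theorem 2.** *Let $m\ge1$, $c_m=\frac1{25}(m+1)^{-3/2}$ and $r\ge c_m^{-(m+1)}$. For (11), an incremental law is certified at level $\sqrt2$, while every gain satisfies $\ell(K)>c_m\,r^{m/(m+1)}$.*

*Proof -* Take $u_i(0)=x_i(0)$ for $1\le i\le m$, and $u^+=(1-\kappa)u$ with $0<\kappa\le\delta$. Put $\tilde e_i=\eta^{-i}e_i$ and

$$V=|u|^2+\sum_{i=0}^m(2-i/m)\,\tilde e_i^{\,2}.$$

By (12), there is a constant $c'$ independent of $\kappa$ such that

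$$V^+-V\le-|\tilde e|^2/m-\kappa|u|^2+c'\big(\kappa|\tilde e||u|+\kappa^2|u|^2\big).$$

This is negative definite for small $\kappa$. Initially $V\le2$, and $\Lambda\le\sqrt2$ wherever $V\le2$. This proves the first claim.

Write $c=c_m$, so that $\eta\le c$, and suppose that $\ell(K)\le c\eta^{-m}$. Let $Ex$ be the error $e$ when $u=Kx$, and put

$$\nu(x)=|Kx|+|Ex|\ge|x|.$$

Start a trajectory at an arbitrary $x$, and let $d_t=\bar u(t+1)-\bar u(t)$. By linearity and $\delta=\eta^{m+1}$,

$$|(Ex)_m|\le c|x|,\qquad |d_t|\le c\eta|x|. \tag{13}$$

Define the linear map $Wx=(x(1)-x(2))/\eta$. Then $|KWx|=|d_1|/\eta\le c|x|$, and (12) gives

$$EWx-SEx=(d_1-d_0)/\eta-SEx(1).$$

Since $|Ex(1)|\le\eta|Ex|+c\eta|x|$, we obtain

$$|EWx-SEx|\le4c\,\nu(x),\qquad \nu(Wx)\le(1+5c)\,\nu(x).$$

As $(1+5c)^m\le2$, iteration gives, for $0\le j\le m$,

$$\nu(W^jx)\le2\nu(x),\qquad |EW^jx-S^jEx|\le8cj\,\nu(x).$$

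The last component of $S^jEx$ is $(Ex)_{m-j}$. By (13), the last component of $EW^jx$ has modulus at most $2c\,\nu(x)$. So each component of $Ex$ has modulus at most $8c(m+1)\nu(x)$, and

$$|Ex|\le\tfrac8{25}\,\nu(x)\qquad\text{for all }x.$$

For $x=(1,0,\dots,0)$, however, $(Ex)_0=1$. Hence $0<\nu(x)\le|x|+2|Ex|\le3|Ex|$, a contradiction. □

### 4.2 Norm-bounded uncertainty

Take $n=m=1$, $p,q\in\mathbb R^2$, $C=1$, $D=0$ and $\mathcal X=[-1,1]$. With $\kappa=\delta/4$, consider

$$x^+=\tfrac12(x+u+p_1),\qquad |q|^2=(x-u)^2+\kappa(x-3u)(2x-3u). \tag{14}$$

In terms of $v=x-2u$, we have $(x-3u)(2x-3u)=\frac14(9v^2-x^2)$. So $4|q|^2=(x+v)^2+\kappa(9v^2-x^2)$. This form has positive trace and determinant $8\kappa-9\kappa^2>0$. A Cholesky factorization therefore provides $C_q$ and $D_q$, and (14) is of the form (1). The uncertainty can select any $p_1\in[-|q|,|q|]$.

**Theorem 3.** *Let $r\ge1$. For (14), an incremental law is certified at level one. If $g:\mathbb R\to\mathbb R$ is any function such that $u=g(x)$ drives all trajectories from $\mathcal X$ to zero, for every $\Delta(\cdot)$, then $\ell(g)>r/21$.*

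*Proof -* Take $u(0)=x(0)/2$ and $u^+=u+\kappa v$. Put $y=x-u$ and $V=x^2+v^2=2(y^2+u^2)$. Since $y^+=\frac12(y-2\kappa v+p_1)$, convexity gives

$$(y^+)^2\le\tfrac12\big((y-2\kappa v)^2+|q|^2\big).$$

Using $v=y-u$ and $\kappa\le\frac14$,

$$\tfrac12(V^+-V)\le-2\kappa v^2+3\kappa^2v^2+\tfrac\kappa8(9v^2-x^2)\le-\tfrac\kappa8V.$$

Initially $V\le1$. On that ellipsoid $|x|\le1$, $|u|\le1$ and $|\kappa v|\le\delta$. This proves the first claim.

Now let $0<x\le1$ and $u=g(x)$. If $u\notin(x/3,2x/3)$, then $|q|\ge|x-u|$. The choice $p_1=x-u$ is then admissible and keeps the state at $x$ forever. Hence

$$x/3<g(x)<2x/3\qquad\text{for }0<x\le1.$$

Start at $x=1$. Then $u$ and $y$ lie in $(\frac13,\frac23)$, and $y^2-\frac1{16}\le|q|^2\le y^2$. Therefore

$$0\le y-|q|\le(y^2-|q|^2)/y\le\tfrac3{16}.$$

Choose $p_1=-|q|$. Then $x^+=u+\frac12(y-|q|)$ lies in $[u,u+\frac3{32}]\subset(0,1]$, and

$$u-g(x^+)>u-\tfrac23\big(u+\tfrac3{32}\big)>\tfrac19-\tfrac1{16}>\tfrac1{21}.\qquad\square$$

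Thus, over the uncertain plants of [1], the two-step factor $2r$ for RCMS is optimal up to an absolute constant.

### 4.3 Computational complexity

Let $m=1$ and $\Omega=\sqrt r$. The construction uses the stable oscillator

$$w^+=u+\tfrac12z,\qquad z^+=\tfrac12(u-w). \tag{15}$$

A tight bound on $z$ forces $u(0)\approx w(0)$. The rate bound prevents a gain from achieving this by reading $w$.

**Lemma 3.** *Consider a nominal single-input plant with state $(\xi,w,z)$, where (15) holds and $\xi^+$ does not depend on $(w,z)$. Let $\mathcal X$ contain $(0,1/\Omega,0)$ and $(0,0,1/\Omega)$. If $K=[K_\xi\ \ k_w\ \ k_z]$ has $\ell(K)\le\gamma$, then $|(k_w,k_z)|\le3\gamma/\Omega$.*

*Proof -* With the scalar $\tau=KG-1$, the first increment is $(K\Phi+\tau K)x(0)$. The two initial states show that $\tau k_w-k_z/2$ and $\tau k_z+k_w/2$ have modulus at most $\gamma/\Omega$. The sum of their squares is $(\tau^2+\frac14)(k_w^2+k_z^2)$, and the claim follows. □

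**Remark 3 -** For $m=1$, the exponent in Theorem 1 is sharp even with $D=0$. Take (15) alone, with the constraint $\Omega|z|\le1$ and $\mathcal X=\{w^2+rz^2\le1\}$. For small $\kappa>0$, the form $u^2+r((w-u)^2+z^2)$ certifies the law $u(0)=w(0)$, $u^+=(1-\kappa)u$ at level one. For a gain of level $\gamma$, the initial state $(1,0)$ gives $|k_w-1|\le2\gamma/\Omega$. Together with Lemma 3, this yields $\gamma\ge\sqrt r/5$. □

We now attach a slow subsystem that encodes a 3-SAT formula with $n_v$ variables and $n_c$ clauses. Put $N=n_v+n_c\ge2$. For $y\in\mathbb R^{n_v}$, define $N$ pairs of coefficients:

- for variable $j$, let $\alpha_j=4\mathrm iy_j$ and $\beta_j=-4$;
- for a clause, let $\alpha_j=1+l_1+l_2+l_3$ and $\beta_j=0$, where each $l$ is $y_i$ or $-y_i$ according to the corresponding literal.

Let $\dot\xi=A\xi+bu$ be the real form, on $\mathbb R^{4N}$, of the complex system

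$$\dot\xi_{j1}=(\mathrm ij\Omega-1)\xi_{j1}+u,\qquad \dot\xi_{j2}=(\mathrm ij\Omega-1)\xi_{j2}+\xi_{j1},\qquad j=1,\dots,N.$$

Define a real row vector, affine in $y$, by

$$F(y)\xi=-2\operatorname{Re}\sum_{j=1}^N(\alpha_j\xi_{j1}+\beta_j\xi_{j2}).$$

Let $H$ be the orthogonal projector onto $\{\xi:F(y)\xi=F(0)\xi\text{ for all }y\}$. The instance consists of (15) and

$$\xi^+=\xi+h(A\xi+bu),\qquad h=\Omega^{-3},\qquad C=\operatorname{diag}(I,1,\Omega),\qquad D=0,$$

$$\mathcal X=\big\{(H\xi',\,F(0)H\xi',\,0)+x'/\Omega:\ |\xi'|^2+|x'|^2\le1\big\}. \tag{16}$$

On $\mathcal X$, the requirement $u(0)\approx w(0)$ forces $K_\xi$ close to some $F(y)$. Stability then forces the signs of $y$ to satisfy the formula. The next lemma, proved in the Appendix, makes this quantitative.

**Lemma 4.** *There is an absolute integer $c_0$ such that the following holds whenever $\Omega\ge N^{c_0}$. If the formula is satisfiable, some gain is certified at level $N^{c_0}$. Otherwise, every gain has $\ell(K)>\Omega N^{-c_0}$.*

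**Theorem 4.** *Fix $0<\varepsilon<\frac12$. Consider nominal single-input plants with rational data, measured state, $D=0$ and ellipsoidal $\mathcal X$, with $r$ part of the input. It is NP-hard to distinguish between the following cases:*

1. *some gain is certified at level one;*
2. *every gain has $\ell(K)>r^{1/2-\varepsilon}$.*

*Proof -* Take $\Omega=N^k$ for a fixed integer $k\ge c_0/\varepsilon$, and replace $\mathcal X$ by $N^{-c_0}\mathcal X$. The data are rational and computable in polynomial time. By Lemma 4, a satisfiable formula gives case 1. For an unsatisfiable formula, every gain has

$$\ell(K)>\Omega N^{-2c_0}\ge\Omega^{1-2\varepsilon}=r^{1/2-\varepsilon}.\qquad\square$$

**Remark 4 -** Two questions are left open. For $m\ge2$ and $D=0$, we have not determined the optimal exponent in RCMS. When the benchmark is the best gain, our upper and lower exponents match only for nominal single-input plants. □

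## Appendix

### Incremental design

Let the plant be nominal and $\mathcal X=\{\Sigma x':|x'|\le1\}$. Put

$$\bar\Phi=\begin{bmatrix}\Phi&G\\0&I\end{bmatrix},\qquad \bar G=\begin{bmatrix}0\\I\end{bmatrix}.$$

With the usual substitution $Q=P^{-1}$, $Y=LQ$ of [2, 3], certification of (3) at level $\gamma$ becomes

$$\begin{bmatrix}Q&(\bar\Phi Q+\bar GY)^T\\ \bar\Phi Q+\bar GY&Q\end{bmatrix}>0,\qquad \begin{bmatrix}\gamma^2\delta^2I&Y\\Y^T&Q\end{bmatrix}\ge0,$$

$$[C\ \ D]\,Q\,[C\ \ D]^T\le\gamma^2I,\qquad Q_{uu}\le\gamma^2I,\qquad Q_{xx}\ge\Sigma\Sigma^T.$$

These conditions are linear in $(Q,Y,\gamma^2)$. The initial input is given by $K_0=Q_{ux}Q_{xx}^{-1}$.

### Proof of Lemma 4: common estimates

Write $f\lesssim g$ if $f\le N^cg$ for an absolute constant $c$. We take $\Omega$ to be at least a sufficiently large fixed power of $N$. The implied exponents do not depend on $\Omega$.

We have $-3I\le A+A^T\le-I$ and $|A|\lesssim\Omega$. Hence $|e^{At}|\le e^{-t/2}$, and $|(sI-A)^{-1}|\le2$ for $\operatorname{Re}s\ge0$.

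For $j=\pm1,\dots,\pm N$, put

$$\sigma_j=s+1-\mathrm ij\Omega,\qquad \phi_j(\sigma)=1+\alpha_j/\sigma+\beta_j/\sigma^2,$$

where $\alpha_{-j}=\overline{\alpha_j}$ and $\beta_{-j}=\beta_j$. Then

$$\chi_y(s):=1-F(y)(sI-A)^{-1}b=1+\sum_j\big(\phi_j(\sigma_j)-1\big).$$

If $j$ minimizes $|\operatorname{Im}s-j\Omega|$, then $|\sigma_k|\ge\Omega/2$ for every $k\ne j$. For this $j$,

$$|\chi_y(s)-\phi_j(\sigma_j)|\lesssim|F(y)|/\Omega. \tag{17}$$

The state matrix of (15) is $R=\frac12\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, and $|R|=\frac12$.

### Satisfiable formulas

Let $y\in\{\pm1\}^{n_v}$ be a satisfying assignment, with $+1$ meaning true. Put $F=F(y)$, so that $|F|\lesssim1$. We certify the gain $[F\ \ 0\ \ 0]$.

For a variable, $\phi_j(\sigma)=(1\pm2\mathrm i/\sigma)^2$. For a clause, $\phi_j(\sigma)=1+\alpha_j/\sigma$ with $\alpha_j\ge0$. In both cases $|\phi_j|\ge\frac19$ on $\operatorname{Re}\sigma\ge1$. By (17), $|\chi_y|\ge\frac1{10}$ on $\operatorname{Re}s\ge0$. So $A_F=A+bF$ is Hurwitz.

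Let $P_F=\int_0^\infty e^{A_F^Tt}e^{A_Ft}\,dt$, which satisfies $A_F^TP_F+P_FA_F=-I$. Parseval's theorem and the identity

$$(sI-A_F)^{-1}=\big(I+(sI-A)^{-1}bF/\chi_y(s)\big)(sI-A)^{-1}$$

give $|P_F|\le(1+20|b||F|)^2\lesssim1$. Also $\rho:=|A_F+A_F^T|\lesssim1$ and $|e^{A_Ft}\xi|^2\ge e^{-\rho t}|\xi|^2$. Hence $|P_F^{-1}|\le\rho\lesssim1$.

The slow closed loop is $\xi^+=\Psi\xi$ with $\Psi=I+hA_F$. Since $h|A_F|^2|P_F|\lesssim1/\Omega$,

$$\Psi^TP_F\Psi-P_F=-hI+h^2A_F^TP_FA_F<0.$$

The vector $e=(w-F\xi,\,z)$ obeys $e^+=Re+\Gamma\xi$, where $\Gamma\xi=(-hFA_F\xi,\,0)$ and $|\Gamma|\lesssim\Omega^{-2}$. As $|\Psi^{-1}|\le\frac32$, the series

$$X=\sum_{j\ge0}R^j\,\Gamma\,\Psi^{-j-1}$$

converges, with $|X|\lesssim\Omega^{-2}$. It solves $X\Psi-RX=\Gamma$, so $(e-X\xi)^+=R(e-X\xi)$. Therefore the positive definite form

$$V=\xi^TP_F\xi+\Omega^2|e-X\xi|^2$$

strictly decreases.

Since $FH=F(0)H$, on $\mathcal X$ we have $|\xi|\lesssim1$ and $|e|\lesssim1/\Omega$. Thus $\mathcal X\subset\{V\le V_0\}$ for some $V_0\lesssim1$. On this ellipsoid, $|\xi|$, $|w|$, $\Omega|z|$ and $|u|$ are all $\lesssim1$. Moreover $r|u^+-u|=\Omega^2h|FA_F\xi|\lesssim1$. The gain is therefore certified at a level $\lesssim1$.

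### Unsatisfiable formulas

Let $\gamma=\Omega N^{-c_0}\ge1$, and suppose that $K=[K_\xi\ \ k_w\ \ k_z]$ has $\ell(K)\le\gamma$. We derive a contradiction when $c_0$ is large enough.

By Lemma 3, $|(k_w,k_z)|\le3\gamma/\Omega$. The bound on $z(1)$ gives $|u(0)-w(0)|\le2\gamma/\Omega$ on $\mathcal X$. Apply this to the initial states $(\xi'/\Omega,0,0)$ and $(H\xi',F(0)H\xi',0)$ with $|\xi'|\le1$. We obtain

$$|K_\xi|\le2\gamma,\qquad |(K_\xi-F(0))H|\lesssim\gamma/\Omega.$$

The row $(K_\xi-F(0))(I-H)$ vanishes on the range of $H$. By the definition of $H$, it equals $F(y)-F(0)$ for some $y$. Hence

$$|K_\xi-F(y)|\lesssim\gamma/\Omega,\qquad |F(y)|\lesssim\gamma.$$

Consider $\psi(s)=1-K((1+hs)I-\Phi)^{-1}G$, that is,

$$\psi(s)=1-K_\xi(sI-A)^{-1}b-[k_w\ \ k_z]\big((1+hs)I-R\big)^{-1}\begin{bmatrix}1\\1/2\end{bmatrix}.$$

For $\operatorname{Re}s>0$, both inverses have norm at most $2$. So $\psi$ is holomorphic there, and

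$$|\psi(s)-\chi_y(s)|\lesssim\gamma/\Omega. \tag{18}$$

Next we select an index $j$ and a zero $\sigma_+$ of $\phi_j$.

- If $|y_j|\le\frac45$ for some variable $j$, the zeros of $\phi_j$ are $\sigma_\pm=-2\mathrm iy_j\pm2\sqrt{1-y_j^2}$. They satisfy $|\sigma_+|=2$, $\operatorname{Re}\sigma_+\ge\frac65$ and $|\sigma_+-\sigma_-|\ge\frac{12}5$.
- Otherwise, take a clause falsified by the signs of $y$. Its function $\phi_j$ has the real zero $\sigma_+=-\alpha_j\ge\frac75$.

In both cases the disc $|\sigma-\sigma_+|\le|\sigma_+|/20$ lies in $\operatorname{Re}\sigma>1$. On its boundary $|\sigma-\sigma_+|/|\sigma|\ge\frac1{21}$, and in the first case also $|\sigma-\sigma_-|\ge|\sigma|$. Thus $|\phi_j|\ge\frac1{21}$ on the boundary.

On the disc $|\sigma|\lesssim\gamma$, so $|\sigma|<\Omega/2$ for large $c_0$, and (17) applies with this $j$. By (17) and (18), whenever $\sigma_j$ lies in the disc,

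$$|\psi(s)-\phi_j(\sigma_j)|\lesssim\gamma/\Omega=N^{-c_0}.$$

For large $c_0$, this difference is less than $\frac1{21}$. By Rouché's theorem, $\psi$ has a zero $s$ with $\operatorname{Re}s>0$. Then $1+hs$ is an eigenvalue of $\Phi+GK$ outside the unit circle. Since $\mathcal X$ contains a ball around the origin and $C$ is invertible, $\ell(K)=\infty$. This contradiction completes the proof of Lemma 4. □
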